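# WHEN IS MODEL SELECTION POSSIBLE ON A RANDOM DESIGN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression, oracle inequalities need no structural condition on the models when the loss is measured at the design points. We study when they carry over to the $\mathbb L^2(\mu)$-loss, for an arbitrary design distribution $\mu$ and without sup-norm bounds. We first show that the noise plays no part in this question: up to numerical constants, a collection of linear models admits an oracle inequality in $\mathbb L^2(\mu)$ if and only if it admits one for exact observations. We then give an entropy condition which is necessary for such an inequality and nearly sufficient. For convex classes, the gap between necessity and sufficiency consists of logarithms, and they multiply neither the bias nor the variance term. For arbitrary classes, it is an arbitrarily small power of the sample size. As an application, we obtain minimax rates for additive functions with a growing number of unbounded Besov components.

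**Mathematics Subject Classification.** 62G08, 62C20, 41A46.

*Keywords and phrases:* Nonparametric regression, random design, model selection, oracle inequalities, metric entropy, stable recovery.

## Introduction

Let $\mu$ be a probability on a Borel subset $\mathcal A$ of $\mathbb R^k$. We wish to estimate $s\in\mathbb L^2(\mu)$ from observations

$$Y_i=s(X_i)+\xi_i,\qquad i=1,2,\dots\tag{1}$$

The $X_i$'s are i.i.d. with law $\mu$. The $\xi_i$'s are i.i.d. and independent of the design. We write $\|\ \|$, $\langle\ ,\ \rangle$ and $d$ for the norm, inner product and distance of $\mathbb L^2(\mu)$, and $\|g\|_n^2=n^{-1}\sum_{i\le n}g^2(X_i)$.

Suppose for a moment that the errors are $\mathcal N(0,\sigma^2)$. Take a finite collection of linear spaces $S_m$ of dimensions $D_m\ge1$, and weights $x_m\geq 0$ with $\sum_me^{-x_m}\le1$. By Birgé and Massart [6] (Th. 2), applied conditionally on the design, a penalized least-squares estimator $\tilde s$ satisfies

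$$\mathbb E\|\tilde s-s\|_n^2\le C\,O_n(s),\qquad O_n(s)=\inf_m\left[d^2(s,S_m)+\sigma^2\frac{D_m+x_m}{n}\right].\tag{2}$$

Baraud [1] gives versions under moment assumptions. For prediction, one wants instead

$$\mathbb E\|\hat s-s\|^2\le A\,O_n(s)+\kappa\|s\|^2\tag{3}$$

with a negligible $\kappa$. Baraud [2] proved such a bound, with no knowledge of $\|s\|_\infty$, when all the models lie in one linear space on which the sup-norm is controlled by the $\mathbb L^2$-norm. Over Besov balls $\mathcal B_{\alpha,l,\infty}$, his bound gives the usual rate only above a threshold $\alpha_l$. Birgé [3] traced this phenomenon to the distortion between the $\mathbb L^2$ and Hellinger distances. Some condition is thus needed for (3), and our aim is to identify it.

Several sufficient conditions are known. They include the sup-norm condition of Cohen, Davenport and Leviatan [9], the small-ball condition of Mendelson [17] and restricted isometry (Rudelson and Vershynin [20]). Each ensures that $\|\ \|_n$ dominates $\|\ \|$ on the relevant set. For uniformly bounded classes, metric entropy determines the minimax rate (Yang and Barron [22], Prasadan and Neykov [18]).

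For exact observations, the counterpart of (3) is known as instance optimality (Cohen, Dahmen and DeVore [8]). For a fixed measurement map it is characterized by a null space property (Bourrier *et al.* [7]). Recent general bounds for recovery from function values are surveyed in [10, 14]. For Besov balls of continuous functions, DeVore *et al.* [11] showed that the minimax rate is the sum of a noiseless term and a noise term. We know of no earlier result which separates these two effects for arbitrary classes and designs, or which gives a metric condition that is both necessary and nearly sufficient for (3).

We prove two such results. The first combines any estimator which is accurate at the design points with any stable procedure for exact observations. It shows that (3) is equivalent to its own noiseless version. The second describes when stable procedures exist. Informally, the functions of the class which are close to a given one outside a set of measure $t$ must have entropy at most of order $nt\ln(e/t)$. This is the information carried by the $nt$ observations which fall in such a set.

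The first result does not use $\mu$. In the second, $\mu$ is known and the estimator comes from a minimax theorem, so we make no computational claim.

The results are stated in Section 1. Section 2 relates our condition to the classical ones, and Section 3 treats additive functions. The main proofs occupy Sections 4 and 5. The letters $C,c$ denote positive constants whose values may change. They are numerical unless a dependence is indicated. Estimators may be randomized.

## 1. Presentation of the results

### 1.1. Removing the noise

A *smoother* $\tilde s$ maps $n$ observations to $n$ fitted values, denoted by $\tilde s(X_i)$. A *recovery procedure* $\Psi$ maps $n$ points of $\mathcal A\times\mathbb R$ to an element of $\mathbb L^2(\mu)$. We write $\Psi[g]$ for its output on the exact data $(X_i,g(X_i))_{i\le n}$.

We combine them as follows. Draw $I$ uniformly in $\{1,\dots,n\}$. Given a pair $(x,y)$, insert it at position $I$ among the first $n-1$ observations, run the smoother, and call $Z(x,y)$ the $I$-th fitted value. For $n\le j<2n$, let $j'\ge n$ be the first index with $X_{j'}=X_j$, so that $j'=j$ when $\mu$ has no atoms. We set

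$$\hat s=\Psi\left(\big(X_j,Z(X_{j'},Y_{j'})\big)_{n\le j<2n}\right).\tag{4}$$

Inserting the test point into the sample is a device familiar from Forster and Warmuth [13] and from conformal prediction [21]. Here it produces denoised responses which are conditionally independent.

**Theorem 1.1.** *Let $f\in\mathbb L^2(\mu)$, $A>0$ and $B\ge0$ be such that*

$$\mathbb E\|\Psi[g]-f\|^2\le A\|g-f\|^2+B\quad\text{for all }g\in\mathbb L^2(\mu).\tag{5}$$

*Then, whatever $s$, the smoother and the law of the errors,*

$$\mathbb E\|\hat s-f\|^2\le A\,\mathbb E\|\tilde s-f\|_n^2+B.$$

Assumption (5) concerns one fixed $g$ at a time. It requires no uniform comparison between $\|\ \|$ and $\|\ \|_n$.

**Corollary 1.1.** *In the setting of (2), with $\sigma>0$, $A\ge1$ and $\kappa\in[0,1]$, consider the following statements.*

- **(Noisy)** *Some estimator based on $n$ observations satisfies (3) for all $s$.*
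- **(Exact)** *For each $\varepsilon>0$, some recovery procedure based on $n$ points satisfies $\mathbb E\|\Psi[g]-g\|^2\le A\,d^2(g,\cup_mS_m)+\kappa\|g\|^2+\varepsilon$ for all $g$.*

*Then (Noisy) implies (Exact). Conversely, (Exact) implies (Noisy) with $(2n,CA,4\kappa)$ in place of $(n,A,\kappa)$.*

*Proof.* Under (Noisy), apply the estimator to the simulated responses $ag(X_i)+\xi_i$ and divide its output by $a$. For $a$ large, this gives (Exact). Under (Exact), the triangle inequality gives

$$\mathbb E\|\Psi[g]-s\|^2\le10A\|g-s\|^2+4A\,d^2(s,\cup_mS_m)+4\kappa\|s\|^2+2\varepsilon .$$

Take $\varepsilon=\sigma^2/n$, apply Theorem 1.1 with $f=s$, and use (2). □

### 1.2. The main assumption

For $t>0$, define the trimmed norm

$$\|g\|_{[t]}=\inf\{\|g\mathbf 1_{\Gamma^c}\|,\ \mu(\Gamma)\le t\}.$$

It satisfies $\|g+g'\|_{[2t]}\le\|g\|_{[t]}+\|g'\|_{[t]}$ and $\|g+g'\|_{[t]}\le\|g\|_{[t]}+\|g'\|$. Let $\phi(t)=t\ln(e/t)$ for $t\le1$ and $\phi(t)=1$ for $t>1$. The function $\phi$ is nondecreasing and $\phi(2t)\le2\phi(t)$. A set is *$r$-separated* if its points are at mutual distances larger than $r$.

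Let $F$ be a nonempty subset of $\mathbb L^2(\mu)$, and let $L\ge2$, $N\ge2$ and $\rho\ge0$.

**$(\mathrm H_{\mathrm{Trim}}(L,N,\rho))$:** For all $f_0\in F$, $r>\rho$ and $t>0$, each $r$-separated subset of

$$\mathcal B(f_0,r,t)=\{f\in F,\ \|f-f_0\|\le4r,\ \|f-f_0\|_{[t]}\le r/L\}$$

has at most $\exp(N\phi(t))$ elements.

For $t=1$, this bounds the metric dimension of $F$ in the sense of Le Cam and Birgé (see [4]). When $N\phi(t)<\ln2$, it forbids a difference of two elements of $F$ to be concentrated on a set of measure $t$, unless its norm is of order $\rho$ at most. The intermediate values of $t$ give a nonlinear analogue of Landau's density condition [15]. Note that the discarded set $\Gamma$ may depend on $f$.

### 1.3. The main theorems

**Theorem 1.2.** *Assume that $F$ satisfies $(\mathrm H_{\mathrm{Trim}}(L,N,\rho))$ and fix $f_*\in F$. To each smoother $\tilde s$ based on $n$ observations corresponds an estimator $\hat s$ based on $2n$ observations such that, for all $s$, all error laws and all $f\in F$,*

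$$\mathbb E\|\hat s-f\|^2\le A\,\mathbb E\|\tilde s-f\|_n^2+B\rho^2+2^{1-n/n_*}\|f-f_*\|^2.\tag{6}$$

*(i) If $F$ is convex, one can take $A=CL^2$, $B=CL^2\ln(LN)$ and $n_*=C(L)N\ln^5N$.*

*(ii) For any $F$ and any $\eta>0$, one can take $A=B=C(L,\eta)$ and $n_*=C(L,\eta)N^{1+\eta}$.*

For instance, suppose that the models of (2) lie in a convex set $F$ for which $N\le n/\ln^7n$. Take $f_*=0$ and let $f$ be the projection of $s$ onto the best model. Then

$$\mathbb E\|\hat s-s\|^2\le CL^2\left[O_n(s)+\rho^2\ln(Ln)\right]+4\|s\|^2e^{-c(L)\ln^2n}.$$

Part (ii) applies to the union of the models itself, with no ambient set. The next result shows that the assumption is necessary.

**Theorem 1.3.** *Let $F$ and the law of the errors be arbitrary, and let $A\ge1$, $B\geq 0$. Suppose that an estimator based on $n$ observations satisfies*

$$\mathbb E\|\hat s-s\|^2\le A\,d^2(s,F)+B\quad\text{for all }s\in\mathbb L^2(\mu).$$

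*Then $F$ satisfies $(\mathrm H_{\mathrm{Trim}}(L,24n\ln L,16\sqrt B))$ for every $L\ge64\sqrt A$.*

To put the two theorems together, fix the law of the errors. The best remainder in an oracle inequality over $F$ is

$$\mathcal E_n(A)=\inf_{\hat s}\sup_{s\in\mathbb L^2(\mu)}\left\{\mathbb E\|\hat s-s\|^2-A\,d^2(s,F)\right\}.$$

Define $\mathcal E^{\rm in}_n(A)$ in the same way, with smoothers and the loss $\|\ \|_n^2$. Let $\rho_L(N)$ be the smallest $\rho$ for which $(\mathrm H_{\mathrm{Trim}}(L,N,\rho))$ holds.

**Corollary 1.2.** *Let $F$ be convex with diameter $R<\infty$, let $A\ge1$ and $L=64\sqrt A$. For $n\ge C$,*

$$\mathcal E_n(A)\ge c\left[\mathcal E^{\rm in}_{n+1}(A)+\rho_L^2(24n\ln L)\right],$$

$$\mathcal E_{2n}(CA^2)\le CA\left[\mathcal E^{\rm in}_n(A)+\rho_L^2(n/\ln^7n)\ln(Ln)\right]+4R^2e^{-c(A)\ln^2n}.$$

*Proof.* Predicting each of $n+1$ values from the $n$ other observations turns an estimator into a smoother with the same risk. Hence $\mathcal E^{\rm in}_{n+1}\le\mathcal E_n$, and Theorem 1.3 gives the other half of the lower bound. The upper bound follows from (6) and the identity $\mathbb E\|s-f\|_n^2=\|s-f\|^2$, on taking the infimum over $f\in F$. □

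The price of a random design is thus an additive term which does not depend on the noise. The lower bound concerns oracle inequalities, since its proof uses functions $s$ lying slightly outside $F$.

## 2. Examples

### 2.1. A covering criterion

Consider the seminorm $\|g\|_{(t)}=\sup\{\|g\mathbf 1_\Gamma\|,\ \mu(\Gamma)\le t\}$. Two points of $\mathcal B(f_0,r,t)$ satisfy $\|f-f'\|\le\|f-f'\|_{(2t)}+2r/L$. Consequently, $(\mathrm H_{\mathrm{Trim}}(4,N,\rho))$ follows from:

**(Cov)** For all $f_0\in F$, $r>\rho$ and $t\le1$, the set $\{f\in F,\ \|f-f_0\|\le4r\}$ can be split into at most $e^{N\phi(t)}$ parts of $\|\ \|_{(2t)}$-diameter at most $r/2$.

We use two tools to check (Cov). First, let $g$ be a possibly random function and let $X\sim\mu$ be independent of $g$. If $\mathbb P(|g(X)|>a\sqrt u+bu)\le2e^{-u}$ for all $u>0$, then

$$\mathbb E\|g\|_{(2t)}^2\le C\phi(t)\left(a^2+b^2\ln(e/t)\right),\qquad t\le1.\tag{7}$$

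Indeed, $\|g\|_{(2t)}^2\le2tv+\int(g^2-v)_+d\mu$, and one takes $\sqrt v=a\sqrt u+bu$ with $u=\ln(e/t)$.

The second tool is the dual Sudakov inequality ([16], Sect. 3.3). Let $G$ be a standard Gaussian vector in a Euclidean space equipped with a seminorm $|\ |$. The Euclidean ball of radius $R$ can be split into at most $\exp(CR^2\,\mathbb E|G|^2/b^2)$ parts of $|\ |$-diameter at most $b$.

### 2.2. Three classical assumptions

Our condition contains the usual ones, although the results tailored to them involve smaller losses in the sample size.

*Sup-norm condition.* Let $F$ be a $D$-dimensional linear space on which $\|f\|_\infty\le K\sqrt D\|f\|$. This is condition $(\mathrm H_{\rm Con})$ of [2]. Each $G(x)$ has variance at most $K^2D$. By (7) and dual Sudakov, (Cov) holds with $N=CK^2D$ and $\rho=0$.

*Small-ball condition.* Assume that $\mu(|f-f'|\ge a\|f-f'\|)\ge p$ for all $f,f'\in F$. Assume also that, for $r>\rho$, the $r$-separated subsets of $F$ within a ball of radius $4r$ have at most $e^D$ points, where $D\geq1$. For $t\le p/4$ we have $\|f-f'\|_{[2t]}\ge a\sqrt{p/2}\,\|f-f'\|$. With $L=3/(a\sqrt p)$, the set $\mathcal B(f_0,r,t)$ then has diameter at most $r$. Hence one can take $N=4D/p$.

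*Sparse expansions.* Let $F$ consist of all combinations of $D$ among $p$ orthonormal functions $\varphi_j$ bounded by $K$. If $\|f-f_0\|\le4r$, the coefficients of $f-f_0$ have $\ell_1$-norm at most $\Lambda=4r\sqrt{2D}$. Following Maurey's method (see [20]), approximate $f-f_0$ by an unbiased average of $M$ independent draws from $\{0,\pm\Lambda\varphi_j\}$. By Hoeffding's inequality and (7), an error $r/4$ in $\|\ \|_{(2t)}$ is achieved with $M=\lceil CK^2D\phi(t)\rceil$. When $CK^2D\phi(t)\le1$, the function $0$ already achieves it. Thus (Cov) holds with $N=CK^2D\ln(2p)$ and $\rho=0$.

### 2.3. The logarithm in the remainder

In Theorem 1.2(i), the factor $\ln N$ in $B$ cannot be replaced by $o(\ln N/\ln\ln N)$.

Cut $[0,1]$, with Lebesgue measure, into $n$ equal cells. Let $\Lambda=\lceil\ln^8n\rceil$ and let $J$ be the largest integer with $2\Lambda^J\le n$. Form disjoint blocks of $\Lambda^j$ cells, $1\le j\le J$. Let $F$ be the convex set of functions which are constant on each cell, bounded by $(n/\Lambda^j)^{1/2}$ on block $j$, and zero elsewhere. A given cell receives none of $2n$ design points with probability at least $1/16$. The minimax risk over $F$ is therefore at least $J/16$, even without noise.

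On the other hand, block $j$ contributes at most $\min(1,2tn/\Lambda^j)$ to $\|f\|_{(2t)}^2$. The blocks with $\Lambda^{j+1}>2tn$ thus contribute at most $3$ in all. The other blocks contain at most $4tn/\Lambda$ cells, so the restrictions of $F$ to them have a $1$-net of log-cardinality at most $(4tn/\Lambda)\ln(3\sqrt J)$. For large $n$, (Cov) holds with $\rho=12$ and $N=n/\ln^7n$. Applying (6) without noise and with $\tilde s(X_i)=Y_i$ gives $B\ge cJ$.

## 3. The additive regression framework

Let $\mu$ be the Lebesgue measure on $[0,1]^k$. Let $\psi_{j,m}$, for $j\ge0$ and $0\le m<2^j$, be the periodized versions of bounded, compactly supported orthonormal wavelets. They have mean zero. For $l\in[1,2]$ and $\gamma=\alpha+1/2-1/l>0$, consider the Besov ball

$$\mathcal B_{\alpha,l,\infty}=\Big\{\sum_{j,m}\theta_{j,m}\psi_{j,m},\ \ \Big(\sum_m|\theta_{j,m}|^l\Big)^{1/l}\le2^{-j\gamma}\text{ for all }j\Big\}.$$

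Its $\varepsilon$-entropy in $\mathbb L^2$ is at most $C(\alpha,l)\varepsilon^{-1/\alpha}$ (see [5]). Let $\mathcal B^{(k)}$ be the set of functions $\sum_{i\le k}s^{(i)}(x_i)$ whose components belong to this ball.

**Theorem 3.1.** *Assume that the errors are standard Gaussian and that $k\le n^\beta$ for some $\beta<2\alpha/(2\alpha+1)$. For $n\ge3$, the minimax quadratic risk over $\mathcal B^{(k)}$ lies between*

$$c\,k\left[n^{-\frac{2\alpha}{2\alpha+1}}+n^{-2\gamma}\right]\quad\text{and}\quad C\,k\left[n^{-\frac{2\alpha}{2\alpha+1}}+(n/\ln^9n)^{-2\gamma}\right],$$

*where $c$ and $C$ depend only on $\alpha,l,\beta$ and the wavelets.*

The equation $\gamma=\alpha/(2\alpha+1)$ defines the threshold $\alpha_l$ of [2], and the case $k=1$ is essentially contained in [2, 3]. The theorem shows that this threshold does not move when $k$ grows like a power of $n$. The set $F$ used in the proof then spans a space of dimension much larger than $n$.

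*Proof.* Constants depend on the quantities listed in the statement. We may assume that $n$ is large and, for the upper bound, that $2n$ observations are available. Taking products of nets shows that the $r$-entropy of $\mathcal B^{(k)}$ is at most

$$Ck(r^2/k)^{-1/(2\alpha)}.\tag{8}$$

Let $v=kn^{-2\alpha/(2\alpha+1)}$. A $\sqrt v$-net has log-cardinality at most $Cnv$, so least squares over this net gives $\mathbb E\|\tilde s-s\|_n^2\le Cv$.

Let $D=n/\ln^9n$, let $S$ be the span of the orthonormal functions $\psi_{j,m}(x_i)$ with $2^j\le D$, and let $F=\mathcal B^{(k)}\cap S$. This set is convex and $d^2(s,F)\le CkD^{-2\gamma}$. We check (Cov) with $\rho^2=v/\ln n$ and $N=Cn/\ln^7n$. Let $t_1$ be a small constant.

If $t>t_1$, we use (8). Its value at $r=\rho/4$ is $o(N)$ by the assumption on $k$. If $t<n^{-3}$, a single part is enough, since $\|g\|_\infty\le C\sqrt{kD}\|g\|\le Cn\|g\|$ on $S$.

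For the remaining $t$, equip $S$ with the norm $|g|=\max_i\|g^{(i)}\|_\infty$. It is at most $C\sqrt D$ times the largest coefficient of $g$ in absolute value, so $\mathbb E|G|^2\le CD\ln n$. Set $b^2=cr^2/(\phi(t)\ln(e/t))$. By dual Sudakov, a ball of radius $4r$ splits into at most $\exp(CD\phi(t)\ln^2n)$ parts of $|\ |$-diameter at most $b$. If $g$ is the difference of two points of one part, then $g(X)$ is a sum of independent centered variables bounded by $b$, with total variance at most $64r^2$. Bernstein's inequality and (7) give $\|g\|_{(2t)}\le r/2$ when $t_1$ and $c$ are small. The upper bound now follows from Theorem 1.2(i).

For the lower bound, apply Assouad's lemma to two hypercubes. In the first, all the coefficients at a level with $2^j\asymp n^{1/(2\alpha+1)}$ equal $\pm c/\sqrt n$. Neighbours then have bounded Kullback divergence. In the second, each component is a single wavelet with coefficient $\pm2^{-j\gamma}$, where $2^j\asymp n$ is chosen so that its support has measure at most $1/(2n)$. Neighbours are then at total variation distance at most $1/2$. □

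## 4. Proofs of Theorems 1.1, 1.2 and 1.3

### 4.1. Proof of Theorem 1.1

Let $(X,Y)$ be a new observation. Inserting it at a fixed position among the first $n-1$ observations produces an i.i.d. sample of size $n$. Averaging over $I$, we get

$$\mathbb E(Z(X,Y)-f(X))^2=\mathbb E\|\tilde s-f\|_n^2,\tag{9}$$

which we may assume finite. Denote by $\mathbb E'$ the expectation given $I$ and the first $n-1$ observations (and the randomization of the smoother, if any).

Take an increasing sequence of finite measurable partitions $\mathcal P_p$ of $\mathcal A$ which separates points. Attach an independent copy $\xi_\Gamma$ of the error to each cell $\Gamma\in\mathcal P_p$, and define

$$g_p(x)=Z(x,s(x)+\xi_\Gamma)\quad\text{for }x\in\Gamma.$$

This random function is independent of $X_n,\dots,X_{2n-1}$. By Fubini's theorem, $\mathbb E'\|g_p-f\|^2=\mathbb E'(Z(X,Y)-f(X))^2$.

Let $\Omega_p$ be the event that distinct points among $X_n,\dots,X_{2n-1}$ lie in distinct cells. Given these points, and on $\Omega_p$, the vector $(g_p(X_j))_j$ has the same law as $(Z(X_{j'},Y_{j'}))_j$. Applying (5) conditionally on $g_p$ yields

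$$\mathbb E'\left[\|\hat s-f\|^2\mathbf 1_{\Omega_p}\right]\le\mathbb E'\|\Psi[g_p]-f\|^2\le A\,\mathbb E'(Z(X,Y)-f(X))^2+B.$$

The events $\Omega_p$ increase to the whole space. We let $p\to\infty$, take expectations and use (9). □

### 4.2. Proof of Theorem 1.2

Let $q,J\ge1$ be integers and let $\lambda\ge2$ satisfy $\lambda^{J-1}\ge4qN$. Set

$$\tau=2\cdot4^{-q},\qquad\bar N=32\,q^2\lambda N\ln(q^2\lambda N).$$

Then $\bar N\ge4q^2\lambda N\ln(e\bar N)$, and hence

$$4q^2N\phi(u/\bar N)\le u/\lambda\quad\text{for all }u\ge1.\tag{10}$$

Let $F_*$ be a countable dense subset of $F$ containing $f_*$. The following proposition, proved in Section 5, improves an approximation whose accuracy is known.

**Proposition 4.1.** *Assume $(\mathrm H_{\mathrm{Trim}}(L,N,\rho))$. For each $f_0\in F_*$ and $R>\rho/\tau$, there is a recovery procedure $\Phi$ based on $n_1\le C\bar N\tau^{-6}$ points, with values in $\{f'\in F_*,\ \|f'-f_0\|\le3R\}$, such that*

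$$\mathbb E\|\Phi[g]-f\|^2\le A_0\|g-f\|^2+B_0\tau^2R^2$$

*for all $g\in\mathbb L^2(\mu)$ and all $f\in F$ with $\|f-f_0\|\le R$. The number $n_1$ does not depend on $f_0$ or $R$. One can take $A_0=CL^2$ and $B_0=CL^2J$ if $F$ is convex, and $A_0=B_0=(CL^2)^J$ in general.*

We choose the parameters so that

$$B_0\tau^2\le(48L)^{-2}.\tag{11}$$

In case (i), take $\lambda=2$, $J=1+\lceil\log_2(4qN)\rceil$ and the smallest $q$ satisfying (11). By minimality, $16^q\le CL^4J$. This gives $q\le C\ln(L\ln(eN))$, $J\le C\ln(LN)$ and $\tau^{-2}\le CL^4\ln(LN)$.

In case (ii), take $J=1+\lceil2/\eta\rceil$, then $q=q(L,\eta)$ satisfying (11), then $\lambda=\max\{2,(4qN)^{1/(J-1)}\}$.

Let $n_2=\lceil1024L^2\bar N\rceil$. In both cases, $n_1+n_2$ is at most the value of $n_*$ given in the theorem.

*One step of the procedure.* Suppose that we hold $f_0\in F_*$ and observe $g$ exactly. Use $n_2$ points to compute $S=\|g-f_0\|_{n_2}$. Let $R$ be the smallest number $2^i$, $i\in\mathbb Z$, which is larger than $6LS+\rho/\tau$. Apply Proposition 4.1 to $n_1$ new points and call the result $f_1$. If $6LS+\rho/\tau=0$, set $R=0$ and $f_1=f_0$ instead.

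Fix $f\in F$ and write $h=f-f_0$ and $\varepsilon=\|g-f\|$. We first show that

$$\|h\|^2\,\mathbb P(R<\|h\|)\le\|h\|^2/64+36L^2\varepsilon^2.\tag{12}$$

Since $R\ge2\rho$, we may assume that $r=\|h\|/2>\rho$. By (10), $N\phi(1/\bar N)<\ln2$. The $r$-separated pair $\{f_0,f\}$ is therefore not contained in $\mathcal B(f_0,r,1/\bar N)$, which means that $\|h\|_{[1/\bar N]}>\|h\|/(2L)$.

Let $w=\min(h^2,\bar N\|h\|^2)$. By Markov's inequality, $w=h^2$ outside a set of measure at most $1/\bar N$, so $\int w\,d\mu\ge\|h\|^2/(4L^2)$. By Chebyshev's inequality, the empirical mean of $w$ is less than half its expectation with probability at most $16L^2\bar N/n_2\le1/64$. Outside this event, $\|h\|_{n_2}\ge\|h\|/(3L)$. Moreover, $\|g-f\|_{n_2}\le\|h\|/(6L)$ except with probability at most $36L^2\varepsilon^2/\|h\|^2$. When both bounds hold, $6LS\ge\|h\|$. This proves (12).

On the event $\{R<\|h\|\}$ we have $\|f_1-f\|\le4\|h\|$. Besides, $R\le12LS+2\rho/\tau$, so that

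$$\mathbb ER^2\le576L^2(\|h\|^2+\varepsilon^2)+8\rho^2/\tau^2.$$

Proposition 4.1, (11) and (12) now give

$$\begin{aligned}\mathbb E\|f_1-f\|^2&\le A_0\varepsilon^2+B_0\tau^2\,\mathbb ER^2+16\|h\|^2\,\mathbb P(R<\|h\|)\\&\le\tfrac12\|f_0-f\|^2+CA_0\varepsilon^2+8B_0\rho^2.\end{aligned}$$

*Iteration.* Start from $f_*$ and repeat this step $\lfloor n/n_*\rfloor$ times, each time with new points. The resulting procedure $\Psi$ satisfies, for all $f\in F$ and all $g$,

$$\mathbb E\|\Psi[g]-f\|^2\le CA_0\|g-f\|^2+16B_0\rho^2+2^{1-n/n_*}\|f-f_*\|^2.$$

Theorem 1.1 turns this into (6). □

### 4.3. Proof of Theorem 1.3

Let $r>16\sqrt B$ and let $f_1,\dots,f_M$ be $r$-separated points of $\mathcal B(f_0,r,t)$. We may assume that $t\le1$ and $M\ge2$. Choose $\Gamma_i$ with $\mu(\Gamma_i)\le t$ and $\|(f_i-f_0)\mathbf 1_{\Gamma_i^c}\|^2\le3r^2/L^2$. Let $\delta=r/(L\sqrt t)$. Round $(f_i-f_0)\mathbf 1_{\Gamma_i}/\delta$ towards zero to get an integer-valued function $W_i$, and set $s_i=f_0+\delta W_i$.

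We have $\|s_i-f_i\|\le2r/L$. When $s=s_i$, the assumption therefore gives

$$\mathbb E\|\hat s-f_i\|\le(\sqrt A+1)2r/L+\sqrt B\le r/8.$$

The point $f_j$ nearest to $\hat s$ is thus $f_i$ with probability at least $3/4$. Let $i$ be uniformly distributed. By Fano's inequality, the mutual information between $i$ and the data is at least

$$\ln M-\tfrac14\ln(M-1)-\tfrac14\ln4-\tfrac34\ln\tfrac43\ \ge\ \tfrac16\ln M.$$

The design and the errors are independent of $i$. Given these, the data are determined by the $W_i(X_j)$'s. The same information is therefore at most $n$ times the Shannon entropy of $W=W_i(X_1)$.

Now $\mathbb P(W\ne0)\le t$ and $\mathbb E|W|\le4r\sqrt t/\delta=4Lt$. Consider the probability on $\mathbb Z$ given by

$$p(0)=\frac1{1+t},\qquad p(j)=\frac{t}{2(1+t)|j|(|j|+1)}\quad\text{for }j\neq0.$$

Using $\ln|j|\le\ln(4L)+|j|/(4L)$ and $L\ge64$, we bound the entropy of $W$ by

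$$\mathbb E\ln\frac1{p(W)}\le t+t\ln\frac4t+2t\ln(4L)+2t\le4\phi(t)\ln L.$$

Hence $\ln M\le24n\phi(t)\ln L$. □

## 5. Proof of Proposition 4.1

After a translation and a change of scale, we may assume that $f_0=0$, $R=1$ and $\rho<\tau$. Let $F_1=\{f\in F,\ \|f\|\le1\}$.

The proof is Bayesian. We show that if a new batch of observations barely reduces the variance of $g$, then the variance of $f$ is already small. Conditioning until the variance stops decreasing is an idea used in other contexts, for example by Raghavendra and Tan [19].

### 5.1. A coding lemma

**Lemma 5.1.** *For each $z\in\mathbb L^2(\mu)$ and $t>0$, there is a nonempty set $T\subset F_1$ with $\ln|T|\le4qN\phi(t)$ such that*

$$d(f,T)\le\max\{\tau,\ 8L\|f-z\|_{[t]}\}\quad\text{for all }f\in F_1.$$

*Proof.* Let $r_i=2\cdot4^{-i}$ and $M=\lfloor e^{2N\phi(t)}\rfloor$. Set $G_0=F_1$ and

$$G_i=\{f\in F_1,\ \|f-z\|_{[t]}\le r_i/(2L)\},\qquad1\le i\le q.$$

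These sets decrease. Pick a point $a$ in the last nonempty one.

Let $1\le j\le i$ and $f'\in G_i$. The points of $G_i$ within distance $r_{j-1}=4r_j$ of $f'$ belong to $\mathcal B(f',r_j,2t)$. A maximal $r_j$-separated subset of these points which contains $f'$ has at most $M$ elements, and it is an $r_j$-net for them. Starting from the $r_0$-net $\{a\}$, we obtain in $i$ stages an $r_i$-net of each nonempty $G_i$. This net contains $a$ and has at most $M^i$ points. The union $T$ of these nets has at most $1+\sum_{i=1}^q(M^i-1)\le M^{2q}$ points.

Given $f\in F_1$, let $i$ be the largest index with $f\in G_i$. Then $d(f,T)\le r_i$. Either $i=q$ and $r_i=\tau$, or $\|f-z\|_{[t]}>r_{i+1}/(2L)=r_i/(8L)$. □

We use the lemma through Huber's functional

$$H_b(g)=\sup_{\|\psi\|_\infty\le b}\left\{2\langle\psi,g\rangle-\|\psi\|^2\right\}=\int_{|g|\le b}g^2\,d\mu+\int_{|g|>b}(2b|g|-b^2)\,d\mu.$$

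The supremum is attained by truncating $g$ at $\pm b$. The functional $H_b$ is convex and even, and $H_b(2g)\le4H_b(g)$. Hence $H_b(g-g')\le2H_b(g)+2H_b(g')$.

If $H_b(g)\le1$, then $\mu(|g|>b)\le b^{-2}$, and so $\|g\|^2_{[b^{-2}]}\le H_b(g)$. The set $T$ associated with $z$ and $t=b^{-2}$ therefore satisfies

$$d^2(f,T)\le\tau^2+128L^2\left(\|y\|^2+H_b(f-z+y)\right)\quad\text{for all }f\in F_1,\ y\in\mathbb L^2(\mu).\tag{13}$$

When $H_b(f-z+y)>1$, this holds simply because $d(f,T)\le2$.

### 5.2. A variance inequality

Let $\Theta$ be the set of pairs $(f,g)$ where $f\in F_1$, $\|g\|\le3$ and $g$ takes its values in $\tau\mathbb Z$. Let $(f,g)$ be drawn from a finitely supported prior $\pi$ on $\Theta$, and set $e=g-f$.

We write $\bar g=\mathbb Eg$ and $V_\pi(g)=\mathbb E\|g-\bar g\|^2$, and likewise for $f$. For a partition $\mathcal U$ of the support of $\pi$, a subscript $\mathcal U$ denotes conditional expectation given $\mathcal U$.

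A *batch* consists of $n_0=\lceil\bar N\tau^{-4}\rceil$ exact observations of $g$. Let $\pi'$ be the posterior after one batch, and set

$$\Delta(\pi)=V_\pi(g)-\mathbb E\,V_{\pi'}(g)\ge0.$$

**Lemma 5.2.** *With $A_0$ and $B_0$ of the form given in Proposition 4.1,*

$$V_\pi(f)\le A_0\,\mathbb E\|e\|^2+B_0\left(\tau^2+\Delta(\pi)\right).$$

*Proof.* Write $\omega=\tau^2+\Delta(\pi)$. We proceed through three claims.

**Claim 1:** If $\mathcal U$ has at most $\exp(u)$ cells, where $u\ge1$, and if $b^2=\bar N/u$, then $\mathbb EH_b(g_{\mathcal U}-\bar g)\le C\omega$.

Let $\psi^{\mathcal U}$ be the truncation of $g_{\mathcal U}-\bar g$ at $\pm b$. It takes at most $\exp(u)$ values $\psi$, all determined by $\pi$. For each of them, estimate $\langle\psi,g\rangle$ by the mean of $\psi g^\flat$ over the batch, where $g^\flat$ is $g$ truncated at $\pm\sqrt{n_0/u}$.

Given $g$, the bias is at most $9b\sqrt{u/n_0}$. The summands are bounded by $b\sqrt{n_0/u}$ and have variance at most $9b^2$. By Bernstein's inequality and a union bound, the largest estimation error $\delta$ satisfies

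$$\mathbb E\delta\le Cb\sqrt{u/n_0}\le C\tau^2.$$

Let $\hat\psi$ maximize the resulting estimate of

$$\Lambda(\psi)=2\langle\psi,g-\bar g\rangle-\|\psi\|^2=\|g-\bar g\|^2-\|g-\bar g-\psi\|^2.$$

Then $\Lambda(\hat\psi)\ge\Lambda(\psi^{\mathcal U})-4\delta$. The posterior mean estimates $g$ at least as well as $\bar g+\hat\psi$ does, so

$$\Delta(\pi)\ge\mathbb E\Lambda(\hat\psi)\ge\mathbb E\Lambda(\psi^{\mathcal U})-C\tau^2=\mathbb EH_b(g_{\mathcal U}-\bar g)-C\tau^2.$$

**Claim 2:** Let $F$ be convex and let $\mathcal U$ be as in Claim 1. There is a coarser partition $\mathcal V$ with at most $\exp(u/\lambda)$ cells such that

$$\mathbb E\|f_{\mathcal U}-f_{\mathcal V}\|^2\le CL^2\left(\mathbb E\|e_{\mathcal U}-e_{\mathcal V}\|^2+\omega\right).$$

By convexity, $f_{\mathcal U}$ takes its values in $F_1$. Let $\mathcal V_0$ be the trivial partition. To pass from $\mathcal V_i$ to $\mathcal V_{i+1}$, apply Lemma 5.1 on each cell of $\mathcal V_i$, with $t=b^{-2}=u/\bar N$ and with $z$ the value of $f_{\mathcal V_i}$ on that cell. Then split the cell according to the point of $T$ nearest to $f_{\mathcal U}$. Each $\mathcal V_i$ is coarser than $\mathcal U$. By (10), it has at most $\exp(u/\lambda)$ cells as long as $i\le q$.

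Let $w_i=\mathbb E\|f_{\mathcal U}-f_{\mathcal V_i}\|^2$. The selected point of $T$ is $\mathcal V_{i+1}$-measurable, so it approximates $f_{\mathcal U}$ no better in mean square than $f_{\mathcal V_{i+1}}$. Applying (13) with $y=e_{\mathcal U}-e_{\mathcal V_i}$ gives

$$w_{i+1}\le\tau^2+128L^2\left(\mathbb E\|e_{\mathcal U}-e_{\mathcal V_i}\|^2+\mathbb EH_b(g_{\mathcal U}-g_{\mathcal V_i})\right).$$

By Jensen's inequality and Claim 1,

$$\mathbb EH_b(g_{\mathcal U}-g_{\mathcal V_i})\le2\,\mathbb EH_b(g_{\mathcal U}-\bar g)+2\,\mathbb EH_b(g_{\mathcal V_i}-\bar g)\le C\omega.$$

If $w_i\le16w_{i+1}$ for some $i<q$, take $\mathcal V=\mathcal V_i$. Otherwise $w_q\le16^{-q}w_0\le\tau^2$, and we take $\mathcal V=\mathcal V_q$.

**Claim 3:** Let $F$ be arbitrary and let $\mathcal U$ be as in Claim 1. There is a coarser partition $\mathcal V$ with at most $\exp(u/\lambda)$ cells such that

$$\mathbb E\|f-f_{\mathcal V}\|^2\le CL^2\left(\mathbb E\|f-f_{\mathcal U}\|^2+\mathbb E\|e\|^2+\omega\right).$$

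On each cell of $\mathcal U$, let $f'$ be the value of $f$ nearest to $f_{\mathcal U}$. Then $f'\in F_1$ and $\mathbb E\|f'-f_{\mathcal U}\|^2\le\mathbb E\|f-f_{\mathcal U}\|^2$. Apply Lemma 5.1 with $z=\bar g$ and $t=b^{-2}$, and group the cells according to the point of $T$ nearest to $f'$. By (10), this gives a partition $\mathcal V$ of the required size, and

$$\mathbb E\|f-f_{\mathcal V}\|^2\le2\,\mathbb E\|f-f'\|^2+2\,\mathbb Ed^2(f',T).$$

We conclude by (13), with $y=e_{\mathcal U}+f_{\mathcal U}-f'$, and Claim 1.

We now combine the claims. Lemma 5.1 with $t=1$ provides a $\tau$-net of $F_1$ with at most $\exp(4qN)\le\exp(\lambda^{J-1})$ points. Grouping by the point nearest to $f$ defines a partition $\mathcal U_J$ with $\mathbb E\|f-f_{\mathcal U_J}\|^2\le\tau^2$. Repeated use of Claim 2, or of Claim 3, gives successively coarser partitions $\mathcal U_{J-1},\dots,\mathcal U_0$, where $\mathcal U_j$ has at most $\exp(\lambda^{j-1})$ cells. Since $\exp(1/\lambda)<2$, the partition $\mathcal U_0$ is trivial.

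In the general case, iterating Claim 3 gives the result. In the convex case, the orthogonality of martingale increments gives

$$V_\pi(f)=\mathbb E\|f-f_{\mathcal U_J}\|^2+\sum_{j=1}^J\mathbb E\|f_{\mathcal U_j}-f_{\mathcal U_{j-1}}\|^2,\qquad\sum_{j=1}^J\mathbb E\|e_{\mathcal U_j}-e_{\mathcal U_{j-1}}\|^2\le\mathbb E\|e\|^2.$$

Summing the bounds of Claim 2, we get $V_\pi(f)\le CL^2(\mathbb E\|e\|^2+J\omega)$. □

### 5.3. End of the proof

Take $p=\lceil\tau^{-2}\rceil$ batches, so that $n_1=pn_0\le C\bar N\tau^{-6}$. Let $\pi_i$ be the posterior after $i$ batches. The sequence $\mathbb EV_{\pi_i}(f)$ is nonincreasing, and by telescoping

$$\sum_{i<p}\mathbb E\Delta(\pi_i)\le V_\pi(g)\le9.$$

Apply Lemma 5.2 to each $\pi_i$, take expectations and average over $i<p$. The posterior mean $\hat f$ after $p$ batches satisfies

$$\mathbb E\left[\|\hat f-f\|^2-A_0\|g-f\|^2\right]\le10B_0\tau^2.\tag{14}$$

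We remove the prior by Fan's minimax theorem [12], in the following form. For a family of real-valued, convex, lower semicontinuous functions on a compact convex set, the minimum of their supremum equals the supremum of the minima of their finite convex combinations.

The laws of the data, for $(f,g)\in\Theta$, are dominated by $Q=(\mu\otimes Q_0)^{\otimes n_1}$, where $Q_0$ is a probability charging every point of $\tau\mathbb Z$. The estimators with values in the unit ball of $\mathbb L^2(\mu)$ form a closed, bounded and convex subset of the Hilbert space $\mathbb L^2(Q;\mathbb L^2(\mu))$. This subset is weakly compact. For each $(f,g)$, the risk is convex and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous. Consequently, a single estimator $\hat f$ with values in the unit ball satisfies (14) at every point of $\Theta$.

Finally, we define $\Phi$. Round the responses to the nearest multiple of $\tau$ and compute $\hat f$. Return the first element of $F_*$, in a fixed enumeration, whose distance to $\hat f$ is less than $d(\hat f,F)+\tau$. Since $0\in F$, we have $\|\Phi[g]\|\le3$. For $f\in F_1$, we also have $\|\Phi[g]-f\|\le2\|\hat f-f\|+\tau$.

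If $\|g-f\|\le1$, the rounded function $g'$ satisfies $(f,g')\in\Theta$ and $\|g'-f\|^2\le2\|g-f\|^2+\tau^2$, so (14) applies. If $\|g-f\|>1$, then $\|\Phi[g]-f\|^2\le16\|g-f\|^2$. As $A_0\le B_0$, the proposition follows after multiplying $A_0$ and $B_0$ by a numerical constant. □

## References

[1] Y. Baraud, Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** (2000) 467-493.

[2] Y. Baraud, Model selection for regression on a random design. *ESAIM Probab. Statist.* **6** (2002) 127-146.

[3] L. Birgé, Model selection for Gaussian regression with random design. *Bernoulli* **10** (2004) 1039-1051.

[4] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006) 273-325.

[5] L. Birgé and P. Massart, An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16** (2000) 1-36.

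[6] L. Birgé and P. Massart, Gaussian model selection. *J. Eur. Math. Soc.* **3** (2001) 203-268.

[7] A. Bourrier, M.E. Davies, T. Peleg, P. Pérez and R. Gribonval, Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. *IEEE Trans. Inform. Theory* **60** (2014) 7928-7946.

[8] A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* **22** (2009) 211-231.

[9] A. Cohen, M.A. Davenport and D. Leviatan, On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** (2013) 819-834.

[10] F. Dai and V. Temlyakov, *A survey on sampling recovery*. arXiv:2601.08787 (2026).

[11] R. DeVore, R.D. Nowak, R. Parhi, G. Petrova and J.W. Siegel, *Optimal recovery meets minimax estimation*. Preprint (2025).

[12] K. Fan, Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39** (1953) 42-47.

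[13] J. Forster and M.K. Warmuth, Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** (2002) 76-102.

[14] D. Krieg and M. Ullrich, *Approximation of functions: optimal sampling and complexity*. arXiv:2602.02066 (2026).

[15] H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* **117** (1967) 37-52.

[16] M. Ledoux and M. Talagrand, *Probability in Banach spaces*. Springer-Verlag, Berlin (1991).

[17] S. Mendelson, Learning without concentration. *J. ACM* **62** (2015) Art. 21.

[18] A. Prasadan and M. Neykov, *Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints*. Preprint (2024).

[19] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in *Proc. ACM-SIAM Symposium on Discrete Algorithms* (2012) 373-387.

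[20] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* **61** (2008) 1025-1045.

[21] V. Vovk, A. Gammerman and G. Shafer, *Algorithmic learning in a random world*. Springer, New York (2005).

[22] Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** (1999) 1564-1599.
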